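# On Policy Repair and Scaling Distributed Reinforcement Learning with Any Planner

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider cooperative reinforcement learning with $n$ agents when the learned model is solved by an arbitrary approximate planner. A model that is accurate for each agent can be far from the truth jointly, and a policy that is good in the model can then be worthless in the real system. We show that for this reason the $O(\log n)$ guarantee of Bagnell and Ng is false for general policy classes: $\Omega(n)$ trials can be necessary even with local rewards. Our main result is that every policy can be repaired. A polynomial-time filter, which uses the policy as a black box and needs no real data, makes its loss proportional to the *average* error of the local models instead of their sum. This holds in every environment, Markov or not, and the constant is optimal. Learning therefore reduces to planning, with the planner's approximation ratio preserved, in a number of trials that is logarithmic in $n$ or independent of it.

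## 1 Introduction

Suppose that a city wants to coordinate $n=100{,}000$ traffic signals. A natural plan is to fit a small model of each intersection, join the models into a simulator, and give the simulator to the best available solver. Bagnell and Ng [2] asked how much real experience such problems require. They proved that a learner which sees only the global reward needs $\tilde\Omega(n)$ trials, and argued that with local rewards this plan needs only $O(\log n)$. Because exact planning is intractable, they pointed to approximate solvers such as [9]. They stated their guarantee for an arbitrary class of policies.

The plan faces an obstacle. After $m$ trials each local model is wrong by about $1/\sqrt m$. Until $m$ is of order $n$, these errors make real and simulated joint states almost perfectly distinguishable. A policy that looks at the whole system is then run on inputs unlike any on which it was tested. In Section 3 we turn this into a counterexample to the guarantee as stated in [2, Theorem 4.3].

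Other work avoids the obstacle in two ways. The first is to pay for a jointly accurate model. Kearns and Koller [13] allow an approximate planner but use polynomially many trials in $n$. The regret bounds of [16, 20, 7] grow at least as $\sqrt n$, even with averaged rewards. The second is to require that the policy or value function be insensitive to small changes. Asadi et al. [1] work with Lipschitz value functions. Qu et al. [18] find stationary points among local policies. Zhang et al. [21] reach the global optimum for weakly interacting agents with entropy regularization.

We show that neither is necessary. In Section 4 we place a *filter* in front of an arbitrary policy. It edits the state that the policy sees, one agent at a time, and guarantees

$$\text{real utility}\ \ge\ \text{simulated utility}-L\,T\cdot(\text{average local error})-\eta .$$

Here $T$ is the horizon, $\eta$ is any tolerance, and $L$ measures how far a change to one agent spreads when the actions are held fixed. The constant $L$ does not depend on the policy, and for bounded degree and fixed $T$ it is bounded independently of $n$.

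In Section 5 we use the filter to recover the guarantee of [2] for every policy class and approximation ratio. We also obtain regret bounds that need no exploration policy and do not depend on $n$. In particular, a global-reward method such as [17] can spend its many trials inside a simulator built from $O(\log n)$ real ones.

Several ingredients are borrowed. Editing coordinates greedily according to estimated conditional expectations comes from attacks on coin flipping and from computational concentration of measure [12, 14, 8]. There the input is drawn from a distribution that the algorithm can sample, whereas our input distribution is unknown and may be singular to the model. Agent-by-agent rollouts appear in [4], shared random seeds in [15], and robust versions of black-box auctions in [6]. Our second, distributed filter adapts the replica matching of [10], a device also used in [3].

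## 2 Preliminaries

We follow the setting of [2]. Each of $n$ agents has a state in a finite set $S$ and an action in a finite set $A$. We assume $|S|\ge2$ and $T\ge2$. The agents are the vertices of a known undirected graph. The neighborhood $\mathrm{neigh}(i)$ contains $i$ and has at most $B$ members, and $r(t)$ is the largest number of agents within distance $t$ of one agent.

The **context** of agent $i$ is $c=(s^{(\mathrm{neigh}(i))},a^{(i)})$. It takes at most $C=|S|^B|A|$ values. In a **networked MDP** $M$ the agents move independently given their contexts, according to conditional probability tables (CPTs) $p_i(\cdot|c)$. The initial-state distribution is known. The local rewards $R_i$ take values in $[0,1]$,¹ and the return of a trial is

$$J(s,a)=\frac1n\sum_{t=1}^T\sum_{i=1}^n R_i(s_t^{(i)},a_t^{(i)})\in[0,T].$$

We write $U_M(\pi)$ for the expected return of policy $\pi$. A trial reveals all local rewards and all states, including the state after the last action.

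A **policy** is any randomized program that reads joint states and outputs joint actions. It may keep memory, and it accepts every input. We use it only by running it and by copying its memory to branch a run.

A **model** $\hat M$ consists of local rewards and a simulator

$$s_{t+1}^{(i)}=F_{t,i}(s_t,a_t,\omega_{t,i})$$

with independent seeds $\omega_{t,i}$. We write $\hat p_{t,i}(\cdot|s_t,a_t)$ for the law of this value. The model is networked if $F_{t,i}$ depends on $(s_t,a_t)$ only through the context of $i$. A CPT is simulated by inverting its distribution function at a uniform seed. A **planner** is any procedure that maps models to policies.

An **environment** $\mathcal E$ is an arbitrary law for the next state $x_{t+1}$ given the history $(x_1,a_1,\dots,x_t,a_t)$. It need not be Markov or factored. Its **local error** relative to $\hat M$ is

$$e_{t,i}=\mathrm{TV}\Big(\text{law of }x_{t+1}^{(i)}\text{ given the history and }x_{t+1}^{(1)},\dots,x_{t+1}^{(i-1)},\ \ \hat p_{t,i}(\cdot|x_t,a_t)\Big).$$

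Here and below, distances between distributions are in total variation. For a networked MDP, $e_{t,i}$ is just the error in the CPT row being used.

**Definition.** Start the simulator at a time $t\ge2$ from two states that differ at one agent. Run both copies to time $T$ with the same seeds and the same actions. The actions may depend on anything except the seeds not yet used. The **damage** of the model is the supremum of the expected number of pairs (time, agent) at which the copies differ.

**Proposition 2.1:** *A networked model has damage at most $\sum_{j=0}^{T-2}r(j)\le T\,r(T)$. For any model, suppose that changing only agent $j$'s state changes $F_{t,i}$ with probability at most $\lambda_{ij}$, where $\sum_i\lambda_{ij}\le\lambda<1$ for every $j$. Then the damage is at most $1/(1-\lambda)$.*

**Proof.** In a networked model a difference crosses at most one edge per step. In the second case, changing the differing coordinates one at a time shows that each step multiplies the expected number of differences by at most $\lambda$. $\square$

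**Definition.** A **filter** reads the real states $x_t$ and passes **displayed states** $y_t$ to a policy, with $y_1=x_1$. The policy's actions are executed unchanged. The filter is **local** if agent $i$ computes $y_{t+1}^{(i)}$ from $t$, $x_{t+1}^{(i)}$, its real and displayed contexts at time $t$, and private coins.

A filter preserves any constraint that the policy's actions always satisfy, such as a joint budget. Our concern is the dependence on $n$, and we do not optimize the other parameters in the learning bounds.

## 3 Policy transfer hardness results

We first show that local rewards do not suffice if the learner must output an unmodified member of a given class. We use Hoeffding's inequality: a sum of $n$ independent variables in $[-1,1]$ exceeds its mean by $z$ with probability at most $e^{-z^2/2n}$.

**Theorem 3.1:** *For every $n\ge400$ there are a class $\Pi$ of deterministic memoryless policies and a family of networked MDPs such that:*

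1. *The agents do not interact, the rewards are known, $T=2$, $|S|=3$ and $|A|=2$. Uniformly random actions visit each context with probability at least $1/4$.*
2. *For every learner that takes $m\le n/10^4$ trials and outputs $\hat\pi\in\Pi$, some $M$ in the family has*
$$\max_{\pi\in\Pi}U_M(\pi)\ge0.99\qquad\text{and}\qquad \mathrm E\,U_M(\hat\pi)\le0.05 .$$

**Proof.** Let $\theta=10/\sqrt n\le1/2$, and index the family by $\sigma\in\{\pm1\}^n$. Each agent starts in state $0$. Under action $a\in\{\pm1\}$, agent $i$ moves to a state in $\{\pm1\}$ with mean $\theta\sigma_ia$, and stays there. It earns $1$ for playing $+1$ in a nonzero state, and $0$ otherwise. Part 1 is immediate.

The class contains one policy $\pi_u$ for each $u\in\{\pm1\}^n$. It plays $u$ in the all-zero state. In any other state all agents play $+1$ if $\sum_is^{(i)}\ge\theta n/2$, and all play $-1$ if not. Under $\pi_\sigma$ the sum has mean $\theta n$, so the utility is at least $1-e^{-\theta^2n/8}>0.99$.

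Draw $\sigma$ uniformly. The products $a_1^{(i)}s_2^{(i)}$ are independent signs of mean $\theta\sigma_i$, whatever the learner does. The learner's view is a function of these products and its coins. Given them, the $\sigma_i$ are independent, and the posterior mean $b_i$ depends only on agent $i$'s $m$ products.

The quantity $\mathrm E|b_i|$ equals the distance between the laws of those products under $\sigma_i=1$ and $\sigma_i=-1$. Each product contributes relative entropy $\theta\ln\frac{1+\theta}{1-\theta}\le3\theta^2$. By Pinsker's inequality,

$$\mathrm E|b_i|\le\sqrt{3m\theta^2/2}<1/8 .$$

The $|b_i|$ are independent and lie in $[0,1]$, so $\sum_i|b_i|\le n/4$ except with probability $e^{-n/32}$.

Condition on data for which this holds, and run the output $\pi_u$ in a fresh trial. The second states are independent with means $\theta b_iu_i$, which sum to at most $\theta n/4$. They reach the threshold with probability at most $e^{-\theta^2n/32}$. The utility averaged over $\sigma$ is therefore at most $e^{-100/32}+e^{-400/32}<0.05$, and some $\sigma$ does no better than the average. $\square$

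This contradicts [2, Theorem 4.3] for general $\Pi$. The proof given there uses the claim that one agent's state changes the value of any policy by at most $T\,r(T)/n$. That is true when each agent acts on its own state. It fails when one state can change everyone's action. The global-reward lower bound of [2] is unaffected.

Next we show that a repair which uses no real data must call the policy many times.

**Theorem 3.2:** *Fix $0<\theta<1$. There are a model $\hat M$ with $T=2$ and no interactions, and pairs $(\pi_\sigma,M_\sigma)$, such that:*

1. *The local errors of $M_\sigma$ are $\theta/2$, and $U_{\hat M}(\pi_\sigma)\ge1-e^{-\theta^2n/32}$.*
2. *Any filter that is given only $\hat M$ and at most $q$ test calls to the policy earns at most $3/4+2^qe^{-\theta^2n/32}$ on some pair.*

**Proof.** Let $S=A=\{0,\pm1\}$. Agents start at $0$ and earn $1$ when $a^{(i)}=s^{(i)}\ne0$. The second states are fair signs in $\hat M$, and signs of mean $\theta\sigma_i$ in $M_\sigma$. Let $\pi_\sigma(y)=y$ if $\langle\sigma,y\rangle\le\theta n/4$, and $\pi_\sigma(y)=0$ otherwise. Hoeffding's inequality gives part 1.

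For part 2 we count outcomes, as in [2, Theorem 3.1]. Draw $\sigma$ uniformly, and condition on the filter's coins and the real second state $x$. The $\sigma_i$ are then independent with means $\theta x^{(i)}$. Each call has at most two possible answers, so at most $2^q$ states $y$ can be displayed.

A return above $3/4$ requires both $\langle x,y\rangle>n/2$ and $\langle\sigma,y\rangle\le\theta n/4$. For a fixed $y$ satisfying the first condition, the second has probability at most $e^{-\theta^2n/32}$. A union bound finishes the proof. $\square$

## 4 Repairing a policy with a filter

We now describe a filter that works for every policy. No graph structure is needed. Order the events of a filtered trial as

$$x_1=y_1;\quad a_1;\quad (x_2^{(1)},y_2^{(1)}),\dots,(x_2^{(n)},y_2^{(n)});\quad a_2;\quad\dots;\quad a_T .$$

A **record** $h$ is an initial segment of this list, together with the policy's memory.

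**Definition.** A **twin rollout** from $h$ simulates the remaining events in order. Each action is chosen by $\pi$ reading the states $y$. Each pair of local states is generated from one fresh seed $\omega$ as

$$\big(F_{t,i}(x_t,a_t,\omega),\ F_{t,i}(y_t,a_t,\omega)\big).$$

The rollout is scored by $J(x,a)$, using the model's rewards. Let $Q(h)$ be its expected score.

Thus one copy drives the policy and the other collects the reward. In a real trial, the **rollout filter** handles the agents in order. Let $h$ be the current record and $u=x_{t+1}^{(i)}$ the next real local state. For each $v\in S$, the filter averages $W$ independent twin rollouts from $(h,u,v)$. It displays the $v$ with the largest average. It does not use the real states of the later agents at this point, although they are available. We call the filtered policy $\bar\pi$.

**Theorem 4.1:** *Let $\hat M$ be a model with damage at most $L$, let $\pi$ be any policy, and let $\eta>0$. Take $W=\lceil n^2T^4\ln|S|/(2\eta^2)\rceil$. Then $\bar\pi$ uses at most $nT|S|W$ twin rollouts per trial. In every environment $\mathcal E$ with the model's rewards and initial distribution,*

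$$U_{\mathcal E}(\bar\pi)\ \ge\ U_{\hat M}(\pi)-\frac Ln\,\mathrm E\sum_{t=1}^{T-1}\sum_{i=1}^ne_{t,i}-\eta,\tag{1}$$

*where the expectation is over a trial of $\bar\pi$ in $\mathcal E$.*

The usual simulation lemma gives (1) for the unfiltered policy with $T$ in place of $L/n$.

**Proof.** We follow $Q$ along a real trial. At the start, the two copies in a twin rollout agree and remain equal, so $\mathrm E\,Q=U_{\hat M}(\pi)$. At the end, $Q$ is the real return. An action event does not change $Q$ in expectation, because it is generated exactly as in a rollout. It remains to consider a state event $(t,i)$ with record $h$.

First we claim that for all $u,u',v\in S$,

$$|Q(h,u,v)-Q(h,u',v)|\le L/n.\tag{2}$$

Run the rollouts from $(h,u,v)$ and $(h,u',v)$ with the same seeds and policy coins. Their displayed trajectories are identical, so their actions are identical, and no action depends on a seed not yet used. Their states $x_{t+1}$ can differ only at agent $i$. By the definition of damage, their $x$ trajectories differ in at most $L$ places on average. Each place changes the score by at most $1/n$. This proves (2).

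Define $\phi(u)=\max_vQ(h,u,v)$. By (2),

$$\max_u\phi(u)-\min_u\phi(u)\le L/n .\tag{3}$$

Expanding the first event of a rollout from $h$ gives

$$Q(h)=\mathrm E_\omega\,Q\big(h,F_{t,i}(x_t,a_t,\omega),F_{t,i}(y_t,a_t,\omega)\big)\le\sum_u\hat p_{t,i}(u|x_t,a_t)\,\phi(u).\tag{4}$$

Let $p$ be the real conditional law of $x_{t+1}^{(i)}$ given $h$. The environment sees the filter and policy only through the actions, and the filter has so far used only coordinates $1,\dots,i-1$ of $x_{t+1}$. Hence $p$ is the law in the definition of $e_{t,i}$. By (3) and (4),

$$\sum_up(u)\phi(u)\ge Q(h)-\frac Ln\,e_{t,i}.\tag{5}$$

Finally we account for sampling. Fix $u$. Let $\xi_v$ be the rollout average for $v$ minus $Q(h,u,v)$, and let $\hat v$ be the displayed value. The largest average has expectation at least $\phi(u)$, so

$$\mathrm E\,Q(h,u,\hat v)\ge\phi(u)-\mathrm E\max_v\xi_v .$$

Hoeffding's lemma gives $\mathrm E\,e^{z\xi_v}\le e^{z^2T^2/8W}$ for all $z$. Therefore

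$$\mathrm E\max_v\xi_v\le T\sqrt{\ln|S|/(2W)}\le\eta/(nT).$$

With (5), the event lowers $Q$ in conditional expectation by at most $Le_{t,i}/n+\eta/(nT)$. Summing over the $n(T-1)$ state events gives (1). $\square$

The proof places no bound on how $Q$ varies with the displayed value $v$, which is where the policy's sensitivity lies. The filter also needs to know neither $L$ nor the errors. The same policy $\bar\pi$ even withstands an adversary who inspects a whole transition before corrupting it.

**Corollary 4.2:** *Suppose that after every history, the next real state can be coupled with a draw from the model so that they differ in at most $\kappa n$ coordinates on average, where $\kappa\le1/2$. Let $g(\kappa)=-\kappa\ln\kappa-(1-\kappa)\ln(1-\kappa)+\kappa\ln|S|$. Then*

$$U_{\mathcal E}(\bar\pi)\ge U_{\hat M}(\pi)-LT\big(\kappa+\sqrt{g(\kappa)}\big)-\eta .$$

**Proof.** We use a standard entropy comparison from ergodic theory (see [19]). Fix a history, and let $X$ and $Z$ be the coupled real and simulated states. The function $g$ is concave, and increasing on $[0,1/2]$. Fano's inequality therefore bounds both $\sum_iH(X_i|Z_i)$ and $\sum_iH(Z_i|X_i)$ by $ng(\kappa)$. Since the $Z_i$ are independent,

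$$\sum_iH(X_i)\le H(Z)+ng(\kappa)\le H(X)+2ng(\kappa).$$

Thus $\sum_iI(X_i;X_1,\dots,X_{i-1})\le2ng(\kappa)$. By the inequalities of Pinsker and Jensen, the conditional law of $X_i$ is on average within $\sqrt{g(\kappa)}$ of its marginal. That marginal is on average within $\kappa$ of the law of $Z_i$. Now apply (1). $\square$

The rollout filter is centralized. When real samples are available, they can replace the rollouts, and the filter becomes local.

Give agent $i$ a table of $d$ independent draws from $p_i(\cdot|c)$ for each time $t$ and context $c$. The **sample filter** acts as follows.

- If the agent's real and displayed contexts differ, it draws $y_{t+1}^{(i)}$ from the model at the displayed context.
- If both equal $c$, it forms the empirical distribution $\nu$ of the table *together with* the new real state $u$. It displays $u$ with probability $\min\{1,\hat p_{t,i}(u|c)/\nu(u)\}$. Otherwise it displays a draw from the normalized positive part of $\hat p_{t,i}(\cdot|c)-\nu$.

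The filtered policy $\tilde\pi$ calls $\pi$ once per step.

**Theorem 4.3:** *Let $M$ and $\hat M$ be networked on the same graph, with the same rewards and with CPT rows within $\epsilon_0$ of each other. Let the tables be independent of $\hat M$ and $\pi$. Averaged over the tables, the displayed trajectory has exactly the law of $\pi$ in $\hat M$, and*

$$\big|\mathrm E\,U_M(\tilde\pi)-U_{\hat M}(\pi)\big|\le T^2r(T)\Big(\epsilon_0+\tfrac12\sqrt{|S|/d}\Big).$$

**Proof.** Condition on the record through action $a_t$. The tables for time $t$ are independent of it, and the agents' next moves are independent of one another.

Consider an agent whose two contexts agree. Its table and its new state are $d+1$ independent draws from one law. Given $\nu$, the new state therefore has law $\nu$. The rule is the maximal coupling of $\nu$ with the model's row, so the displayed state has the model's law. It differs from the real state with probability

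$$\mathrm E\,\mathrm{TV}\big(\nu,\hat p_{t,i}(\cdot|c)\big)\le\epsilon_0+\frac12\sum_s\sqrt{\frac{p_i(s|c)}{d+1}}\le\epsilon_0+\frac12\sqrt{|S|/d}.$$

Call such a difference *fresh*. An agent whose contexts differ displays a state with the model's law by construction. This proves the first claim.

Every difference that is not fresh is preceded by a difference at a neighbor, so it traces back to a fresh one. Each fresh difference accounts for at most $T\,r(T)$ differences, and each of these changes the return by at most $1/n$. There are fewer than $nT$ opportunities for a fresh difference. $\square$

## 5 Learning with local rewards and any planner

We begin with the setting of [2], where an exploration policy is supplied.

**Definition.** A policy has **coverage** $\mu$ if, for each agent and each of its contexts, a trial visits that context with probability at least $\mu$.²

Run such a policy for $m$ trials. For each agent and context, divide the first $dT$ observed transitions into $T$ groups of size $d$. Let $\hat p_{t,i}(\cdot|c)$ be the empirical distribution of group $t$. With the observed rewards, this defines a networked model $\hat M$. Using a separate group for each time makes the simulated value of any fixed policy unbiased, however sensitive that policy is.

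**Lemma 5.1:** *Fix a policy $\pi^*$, $0<\epsilon_0\le1/4$ and $0<\delta<1$. Let*

$$d=\left\lceil\frac{\ln(3nCT2^{|S|}/\delta)}{2\epsilon_0^2}\right\rceil,\qquad m=\lceil2dT/\mu\rceil .$$

*With probability at least $1-\delta$, all groups are filled, every CPT row of $\hat M$ is within $\epsilon_0$ of the true row, and $U_{\hat M}(\pi^*)\ge U_M(\pi^*)-T\epsilon_0$.*

**Proof.** Attach to each pair $(i,c)$ an infinite tape of independent draws from $p_i(\cdot|c)$, with one entry consumed per visit. Define the groups from the first $dT$ entries, whether or not they are observed.

By the Chernoff bound, a given pair has fewer than $dT$ visits with probability at most $e^{-m\mu/8}\le e^{-2d\epsilon_0^2}$. By Hoeffding's inequality applied to each subset of $S$, a given group has error above $\epsilon_0$ with probability at most $2^{|S|}e^{-2d\epsilon_0^2}$. After union bounds, each kind of failure has probability at most $\delta/3$.

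The last claim follows from Hoeffding's argument for U-statistics [11]. A *scenario* $\zeta$ assigns a next state to every triple $(t,i,c)$. Let $G(\zeta)\in[0,T]$ be the expected return of $\pi^*$ when transitions are read from $\zeta$. A trajectory consults each triple at most once. So if the entries are drawn independently from the true rows, $G$ has mean $U_M(\pi^*)$. If they are drawn independently from the empirical rows, it has mean $U_{\hat M}(\pi^*)$.

Permute each group independently at random, and let $\zeta_j$ consist of the $j$-th entries. Then $\zeta_1,\dots,\zeta_d$ are independent true scenarios, and

$$U_{\hat M}(\pi^*)=\mathrm E\Big[\frac1d\sum_{j=1}^dG(\zeta_j)\ \Big|\ \text{tapes}\Big].$$

Jensen's inequality and Hoeffding's lemma give $\mathrm E\,e^{z(U_M(\pi^*)-U_{\hat M}(\pi^*))}\le e^{z^2T^2/8d}$. A shortfall above $T\epsilon_0$ thus has probability at most $e^{-2d\epsilon_0^2}\le\delta/3$. $\square$

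**Theorem 5.2:** *Let $\Pi$ be any policy class, with best member $\pi^*$ in $M$. Let $\epsilon,\delta\in(0,1)$, $\alpha\in(0,1]$ and $L=T\,r(T)$. After*

$$m=O\!\left(\frac{T^3L^2}{\mu\epsilon^2}\Big(|S|+\log\frac{nCT}{\delta}\Big)\right)$$

*trials, the following hold with probability at least $1-\delta$, simultaneously for all policies $\pi$:*

1. *$U_M(\bar\pi)\ge U_{\hat M}(\pi)-3\epsilon/4$.*
2. *If $U_{\hat M}(\pi)\ge\alpha\sup_{\pi'\in\Pi}U_{\hat M}(\pi')$, then $U_M(\bar\pi)\ge\alpha\,U_M(\pi^*)-\epsilon$.*

**Proof.** Apply Lemma 5.1 with $\epsilon_0=\epsilon/(4LT)$. On its event every local reward has been observed. Proposition 2.1 and Theorem 4.1, with $\eta=\epsilon/2$, give part 1. Part 2 follows because $U_{\hat M}(\pi)\ge\alpha U_{\hat M}(\pi^*)\ge\alpha U_M(\pi^*)-\epsilon/4$. $\square$

Part 1 assumes nothing about the planner. Even if it exploits errors in the model, the filter collects nearly all of the simulated utility in the real system.

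The planner may itself be a learning algorithm run inside $\hat M$. Consider any polynomial-time learner that achieves ratio $\alpha$ on all networked models, time-dependent CPTs included, using polynomially many trials. Part 2 converts it into a polynomial-time learner with the same ratio, up to the additive $\epsilon$, that uses $O(\log n)$ real trials.

We now remove the exploration policy, and with it the factor $\log n$. Before each trial $k=1,\dots,K$, the learner builds a model $\hat M_k$ and obtains a policy $\pi_k$ from the planner. It runs $\pi_k$ behind the rollout filter with $\eta=1/K$.

Let $\ell=\ln(2C|S|TK^2)$, and let $\beta\ge0$ be a known allowance for misspecification. For a context visited $N$ times in earlier trials, let $\bar p$ be the empirical row and put

$$w(N)=\beta+\sqrt{\ell/(2N)},\qquad w(0)=\infty .$$

We consider two choices of model.

- The **sampled model** is a draw from the posterior over MDPs, as in [16].
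- The **optimistic model** adds a fictitious state $\star$ to each agent, in the spirit of [5]. From a context without $\star$, the agent moves to $s\in S$ with probability $\max\{0,\bar p(s)-w(N)\}$, and to $\star$ with the remaining probability. From a context containing $\star$ it always moves to $\star$. The reward is $1$ at $\star$ and at untried state-action pairs, and is the observed value elsewhere.

Let $\Pi^+$ consist of the policies of $\Pi$ run behind local filters, where the real states may include $\star$.

**Theorem 5.3:** *Let*

$$\Delta=L\left(3|S|\sqrt{\frac{2CT\ell}{K}}+\frac{4CT}{K}+3|S|T\beta\right).$$

1. *Let $M$ be drawn from any known prior over networked MDPs with damage at most $L$, and set $\beta=0$. Let $\mathcal P$ be any planner. With sampled models, the expected average return over $K$ trials is at least*
$$\mathrm E\,U_M(\mathcal P(M))-\Delta .$$
2. *Let $M$ be any networked MDP, and set $L=T\,r(T)$. Let the real system be any environment with the rewards and initial distribution of $M$, and with local errors at most $\beta$ relative to $M$. Suppose the planner achieves ratio $\alpha\le1$ against $\Pi^+$ on each model it receives. With optimistic models, the expected average return is at least*
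$$\alpha\sup_{\pi\in\Pi}U_M(\pi)-\Delta .$$

In part 1 the learner nearly matches what the planner would achieve if it were told the true MDP. In part 2, taking $\Pi$ to be all policies gives an ordinary $\alpha$-approximate planner. For $\beta=0$, we have $\Delta\le\epsilon$ after $\tilde O(L^2|S|^2CT/\epsilon^2)$ trials, and the hidden logarithms do not involve $n$.

**Proof.** We bound the loss in transferring each $\pi_k$, and then compare its simulated utility with the benchmark.

*Local errors.* Call agent $i$ *good* if, for all $c$, $s$ and $N\le KT$, the frequency of $s$ after the first $N$ visits to $c$ is within $w(N)$ of $p_i(s|c)$, whenever those visits occur. At each visit the conditional probability of $s$ is within $\beta$ of $p_i(s|c)$. By the Azuma–Hoeffding inequality, an agent fails to be good with probability at most $2C|S|KTe^{-\ell}=1/K$.

In part 2, the optimistic rows of a good agent satisfy $p-2w\le\hat p\le p$ on $S$. Hence $e_{t,i}\le\beta+2|S|w$.

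In part 1, $M$ and $\hat M_k$ have the same law given the past. So agent $i$'s sampled table also leaves the current intervals $\bar p\pm w$ with probability at most $1/K$. When both tables lie in the intervals, $e_{t,i}\le|S|w$.

In either part, for each $i$ and $k$, except with probability $2/K$ we have throughout trial $k$

$$e_{t,i}\le\min\{1,\,3|S|w(N)\},$$

where $N$ is the count of the visited context at the start of the trial. At the $j$-th visit to a context, $N\ge j-T$. A context visited $N_c$ times in all therefore contributes at most

$$T+3|S|\beta N_c+3|S|\sqrt{2\ell N_c}$$

to the sum of these bounds. Since $\sum_cN_c\le KT$, the Cauchy–Schwarz inequality gives

$$\frac1n\,\mathrm E\sum_{k,t,i}e_{t,i}\le2T+CT+3|S|\beta KT+3|S|\sqrt{2\ell CKT}.\tag{6}$$

*Transfer.* Apply Theorem 4.1 to each trial, conditionally on $M$, $\hat M_k$ and $\pi_k$, scoring the real trajectory with the rewards of $\hat M_k$. These differ from the true rewards only at pairs untried in earlier trials. The total effect of that difference is at most $T|S||A|\le CT$. The tolerances $\eta$ sum to $1$. Using (6), with $L\ge1$ and $C,T\ge2$, we obtain

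$$\mathrm E\sum_k(\text{return of trial }k)\ \ge\ \sum_k\mathrm E\,U_{\hat M_k}(\pi_k)-(K\Delta-L).\tag{7}$$

In part 1, $\hat M_k$ has the prior law, so $\mathrm E\,U_{\hat M_k}(\pi_k)=\mathrm E\,U_M(\mathcal P(M))$. This proves part 1.

*Optimism.* For part 2, fix $\pi\in\Pi$ and $\hat M_k$. Call an agent *safe* if $\hat p(s|c)\le p_i(s|c)$ for all $s\in S$ and all contexts $c$ without $\star$. Good agents are safe, so the fraction $f$ of unsafe agents has $\mathrm Ef\le1/K$.

Run $\pi$ in $\hat M_k$ behind the following local filter, which is used only in the analysis. If a safe agent's real and displayed contexts both equal $c$, it displays its new state unless that state is $\star$. It replaces $\star$ by a draw from $(p_i(\cdot|c)-\hat p(\cdot|c))/\hat p(\star|c)$ on $S$. In every other case the agent displays a draw from $p_i$ at its displayed context. The displayed trajectory $y$ then has exactly the law of $\pi$ in $M$.

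We claim that $x_t^{(i)}\in\{y_t^{(i)},\star\}$ whenever all agents within distance $t-1$ of $i$ are safe. This is clear for $t=1$. For the inductive step, every neighbor of $i$ satisfies the claim at the previous time. If one of them was at $\star$, then $i$ moves to $\star$. Otherwise the two contexts of $i$ agree, and the filter's rule gives the claim.

So all but at most $r(T)fn$ agents earn in $\hat M_k$, at every step, at least the true reward of their displayed state. The filtered policy lies in $\Pi^+$ and has utility at least $U_M(\pi)-Lf$. Hence $\mathrm E\,U_{\hat M_k}(\pi_k)\ge\alpha U_M(\pi)-L/K$. Substituting in (7) completes the proof. $\square$

## 6 Demonstration

We give three worked examples. First, take the system of Theorem 3.2 with $n=100{,}000$ and $\theta=0.05$, so that each local probability is wrong by $0.025$. The policy earns more than $0.999$ in the model. Run directly on the real system, it earns at most $e^{-9\theta^2n/32}<10^{-30}$. Here $L=1$, so the rollout filter with $\eta=0.004$ raises this to at least $0.97$, without any earlier data from the real system.

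Second, the constant in (1) is optimal. On a vertex-transitive graph, let each agent have one action, start in working order, and earn $1$ while it works. In the model, an agent is broken at the next step exactly when some member of its neighborhood is broken now. The damage is $L=\sum_{j=0}^{T-2}r(j)$. In the real system, each agent also breaks independently with probability $\kappa$ on the first transition, so $\frac1n\sum_{t,i}e_{t,i}=\kappa$. Every policy loses

$$\sum_{j=0}^{T-2}\big(1-(1-\kappa)^{r(j)}\big)=(1-o(1))\,L\kappa\qquad\text{as }\kappa\to0 .$$

Third, damage can be far smaller than the radius of influence. Consider a variant of SYSADMIN [9] in which a rebooted machine is up at the next step, and any other machine $i$ is down with probability

$$\lambda_i+\sum_{j\in\mathrm{neigh}(i)}\lambda_{ij}\mathbf 1\{j\text{ is down}\},\qquad\text{where }\sum_i\lambda_{ij}\le\lambda<1\text{ for all }j .$$

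Suppose the rows are estimated to within $\epsilon_0\le(1-\lambda)/(4B)$. Each influence in the learned simulator is then at most $\lambda_{ij}+2\epsilon_0$. By Proposition 2.1 its damage is at most $2/(1-\lambda)$, and the proof of Theorem 5.2 applies with this $L$ once $\epsilon_0$ is also this small. The number of trials is polynomial in $T$ and logarithmic in $n$, for any planner, even when $r(T)=n$.

The rollout filter requires observed states and uses on the order of $n^3$ rollouts per trial, while Theorem 3.2 shows only that order $n$ calls are necessary. We leave this gap open, along with the question of whether the square root in Corollary 4.2 is needed for polynomial-time filters.

## Footnotes

¹ A random local reward can be rounded randomly to a bit, appended to the agent's next state, and paid one step later. An unknown product initial distribution can be generated by one extra step.

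² A $(\rho,\nu)$-exploration policy in the sense of [2] has coverage $\nu\rho^B$.
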